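\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title[Free extreme values via the mean value theorem]{Rates of convergence toward free extreme value distributions via the mean value theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $W_n$ be the renormalized spectral maximum of $n$ free copies of a non-commutative random variable. Under smoothness, support and boundary conditions on the density of $W_n$, Ueda used Stein's method to bound the Kolmogorov distance from the law of $W_n$ to a free extreme value distribution. We derive the same inequality, with the same constants and no additional assumption, from one application of Cauchy's mean value theorem. The argument covers the free Gumbel, Fr\'echet and Weibull cases at once.
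\end{abstract}

\maketitle

\section{Introduction}

\subsection{Classical extreme value theory}
For $\gamma\in\R$, define an open interval $I$ and two positive functions $T$ and $\sigma$ on $I$ by the following table.
\[
\begin{array}{l|ccc}
 & I & T(x) & \sigma(x)\\ \hline
\gamma=0\ \text{(Gumbel)} & \R & e^{-x} & 1\\
\gamma>0\ \text{(Fr\'echet)} & (0,\infty) & x^{-\gamma} & x/\gamma\\
\gamma<0\ \text{(Weibull)} & (-\infty,0) & |x|^{-\gamma} & x/\gamma
\end{array}
\]
The {\it extreme value distribution} $\Phi_\gamma$ is the continuous distribution function which equals $e^{-T}$ on $I$. Up to affine changes of variable, these are the only non-degenerate limit laws for renormalized maxima of independent, identically distributed random variables (see \cite{G43}, \cite{R87}). The error in such a limit theorem is often measured by the Kolmogorov distance
\[
d_K(F_1,F_2):=\sup_{x\in\R}|F_1(x)-F_2(x)|.
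\]
Uniform rates were obtained by Smith \cite{Smith}. Later, Bartholm\'e and Swan \cite{BS} and Kusumoto and Takeuchi \cite{KT20} applied Stein's method to bound $d_K$ in terms of the logarithmic derivative of the density of the maximum. Mansanarez, Poly and Swan \cite{MPS} developed a version of that method which uses reverse hazard rates instead.

\subsection{Free extreme value theory}
The free counterpart of this theory is due to Ben Arous and Voiculescu \cite{BV06}. Take freely independent random variables $X_1,X_2,\dots$ with a common distribution function $U$, and write $F_n$ for the distribution function of
\[
W_n:=\frac{X_1\lor\cdots\lor X_n-b_n}{a_n},\qquad a_n>0,\quad b_n\in\R,
\]
where $\lor$ is the spectral maximum (see Section 2). Up to affine changes of variable, the non-degenerate limits of $F_n$ are the {\it free extreme value distributions} $\Psi_\gamma$. Here $\Psi_\gamma$ is the continuous distribution function which equals $\max\{1-T,0\}$ on $I$.

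Ueda \cite{U22} estimated $d_K(F_n,\Psi_\gamma)$ by adapting Stein's method to these limits. Under von Mises conditions on $U$, Kindaichi and Ueda \cite{KU25} then proved convergence of densities, and Ueda \cite[Lemma 2.2]{U25} gave a rate of a different form in the free Fr\'echet case.

\subsection{Main result}
The purpose of this paper is to give a short proof of the main theorem of \cite{U22}. Fix $\gamma\in\R$ and $n$, and suppose that $F_n$ has a density $u_n$ such that
\begin{align}
&u_n=0\text{ outside }[A_n,B_n],\text{ where }A_n\in I\text{ and }A_n<B_n\le\sup I,\label{C1}\\
&u_n\text{ is positive and continuously differentiable on }(A_n,B_n),\label{C2}\\
&u_n(A_n+)\text{ exists and is finite, and }\lim_{x\uparrow B_n}\sigma(x)u_n(x)=0.\label{C3}
\end{align}
The value $B_n=\infty$ is allowed when $\gamma\ge0$. Ueda's inequality reads
\begin{equation}\label{main}
d_K(F_n,\Psi_\gamma)\le\int_{A_n}^{B_n}|\Gamma_{\gamma,n}(x)|\,u_n(x)\,dx+r_{A_n}u_n(A_n+),
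\end{equation}
where
\[
\Gamma_{\gamma,n}(x):=\begin{cases}
1+(\log u_n)'(x), & \gamma=0,\\
1+\gamma^{-1}\{1+x(\log u_n)'(x)\}, & \gamma\ne0,
\end{cases}
\]
and
\[
r_A:=\begin{cases}
1-e^{-|A|}, & \gamma=0,\\
\gamma^{-1}A\{1-(|A|\land|A|^{-1})^{|\gamma|}\}, & \gamma\ne0.
\end{cases}
\]
This is \cite[(1.1)]{U22}, proved there as Theorems 3.2, 4.2 and 5.2 (we use the numbering of the arXiv version). The hypotheses of those theorems amount to \eqref{C1}--\eqref{C3}, together with the boundedness of $\sigma\cdot(\log u_n)'$ and the convergence of $F_n$ to $\Psi_\gamma$. We use neither of the last two.

The only earlier proof of \eqref{main} known to us is the original one. In each case it solves a family of Stein equations, bounds the piecewise defined solutions both uniformly and at $A_n$, and compares two Stein operators through an integration by parts. We replace these steps by a study of the single function
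\[
g=F_n+\sigma u_n .
\]
Cauchy's mean value theorem bounds $|F_n(x)-\Psi_\gamma(x)|$ in terms of one value of $g$ (Lemma \ref{Lem}). The integral in \eqref{main} is just the total variation of $g$, and the inequality follows (Theorem \ref{Thm}). Example \ref{Ex} recovers the other assertion of \cite{U22}, namely the bound $1/n$ for $U=\Phi_\gamma$ with the standard norming constants. It also gives the exact distance in that case, which is at most $1/(2n)$.

\section{Preliminary}

Let $(\mathcal M,\tau)$ be a tracial $W^*$-probability space. By a random variable we mean a self-adjoint operator $X$ affiliated with $\mathcal M$. Its distribution function is $x\mapsto\tau(\mathbf 1_{(-\infty,x]}(X))$. The spectral maximum $X\lor Y$ is the random variable whose spectral projection for each half-line $(x,\infty)$ is the join of the corresponding projections of $X$ and $Y$ (see \cite{O71}, \cite{BV06}). For free $X_1,\dots,X_n$ with common distribution function $U$, it is proved in \cite{BV06} that
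\begin{equation}\label{power}
F_n(x)=\max\{nU(a_nx+b_n)-(n-1),\,0\},\qquad x\in\R.
\end{equation}
We need \eqref{power} only in Example \ref{Ex}.

In each row of the table, $T$ is a decreasing bijection from $I$ onto $(0,\infty)$, and
\begin{equation}\label{T}
\left(\frac1T\right)'=\frac1{\sigma T}.
\end{equation}

We use Cauchy's mean value theorem in the following form. Suppose that $f_1$ and $f_2$ are continuous on $[A,x]$ and differentiable on $(A,x)$, and that $f_1'=gf_2'$ and $f_2'>0$ on $(A,x)$. Then $f_1(x)-f_1(A)=g(\xi)\{f_2(x)-f_2(A)\}$ for some $\xi\in(A,x)$.

\section{Free Gumbel, Fr\'echet and Weibull cases}

Throughout this section, $\gamma$ is an arbitrary real number.

\begin{lem}\label{Lem}
Let $A\in I$ and $A<B\le\sup I$. Let $F$ be a continuous distribution function which is differentiable on $(A,B)$ and satisfies $F(A)=0$ and $F(B-)=1$. Put
\[
g:=F+\sigma F',\qquad c:=T(A),\qquad \delta:=1-(c\land c^{-1}).
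\]
Then
\[
d_K(F,\Psi_\gamma)\le\sup_{A<\xi<B}\bigl\{\delta g(\xi)+|1-g(\xi)|\bigr\}.
\]
\end{lem}

\begin{proof}
The continuous function $|F-\Psi_\gamma|$ is non-decreasing to the left of $A$ and non-increasing to the right of $B$. Hence it suffices to bound it at a point $x\in(A,B)$. Write $s:=T(x)$, so that $0<s<c$.

By \eqref{T} we have $(F/T)'=g\cdot(1/T)'$. Since $F(A)=0$, Cauchy's mean value theorem gives $\xi\in(A,x)$ with $F(x)/s=g(\xi)(1/s-1/c)$, that is,
\begin{equation}\label{key}
F(x)=g(\xi)\,p,\qquad\text{where }p:=1-s/c.
\end{equation}
The number $p$ is within $\delta$ of $q:=\Psi_\gamma(x)=\max\{1-s,0\}$, because
\[
|p-q|=\begin{cases}
s\,|1-c^{-1}|\le(c\land1)\,|1-c^{-1}|=\delta, & s\le1,\\
1-s/c\le1-c^{-1}=\delta, & 1<s<c.
\end{cases}
\]
As $g\ge0$ and $0\le q\le1$, we conclude that
\[
|F(x)-\Psi_\gamma(x)|=\bigl|g(\xi)(p-q)+(g(\xi)-1)q\bigr|\le\delta g(\xi)+|1-g(\xi)|.\qedhere
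\]
\end{proof}

\begin{thm}[Ueda \cite{U22}]\label{Thm}
If $F_n$ has a density $u_n$ satisfying \eqref{C1}--\eqref{C3}, then
\[
d_K(F_n,\Psi_\gamma)\le\int_{A_n}^{B_n}|\Gamma_{\gamma,n}(x)|\,u_n(x)\,dx+r_{A_n}u_n(A_n+).
\]
\end{thm}

\begin{proof}
We apply Lemma \ref{Lem} with $F=F_n$, $A=A_n$ and $B=B_n$. By \eqref{C1}--\eqref{C3}, the function $g=F_n+\sigma u_n$ is continuously differentiable on $(A,B)$, and
\[
g'=(1+\sigma')u_n+\sigma u_n'=\Gamma_{\gamma,n}u_n,\qquad g(A+)=\sigma(A)u_n(A+),\qquad g(B-)=1.
\]
Since $0\le\delta\le1$, for every $\xi\in(A,B)$ we get
\begin{align*}
\delta g(\xi)+|1-g(\xi)|
&\le\delta g(A+)+\int_A^\xi|g'(x)|\,dx+\int_\xi^B|g'(x)|\,dx\\
&=\delta\sigma(A)\,u_n(A+)+\int_A^B|\Gamma_{\gamma,n}(x)|\,u_n(x)\,dx.
\end{align*}
Finally, $c\land c^{-1}$ equals $e^{-|A|}$ if $\gamma=0$ and $(|A|\land|A|^{-1})^{|\gamma|}$ if $\gamma\ne0$. Thus $\delta\sigma(A)=r_A$.
\end{proof}

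\begin{remark}
Lemma \ref{Lem} does not require the density to be differentiable. Under \eqref{C1}--\eqref{C3}, the proof above shows that its bound never exceeds the right-hand side of \eqref{main}. Different bounds which avoid derivatives of densities were obtained by Stein's method in \cite{MPS}.
\end{remark}

\begin{remark}
Writing $F=f\circ T$, we have $g=f(s)-sf'(s)$ in the variable $s=T(x)$. In this variable, \eqref{key} is the form of Cauchy's theorem known as Pompeiu's mean value theorem \cite{P46} (see \cite[Theorem 1.1]{D15}). Cauchy's theorem has been used before to bound distribution functions, for instance by Segura \cite{S15}. The product rule for $\sigma u_n$, which gives $g'$, also underlies the Stein operators in \cite{U22}.
\end{remark}

\begin{example}\label{Ex}
Let $U=\Phi_\gamma$ and $n\ge1$. Take $(a_n,b_n)=(1,\log n)$ if $\gamma=0$, and $(a_n,b_n)=(n^{1/\gamma},0)$ if $\gamma\ne0$. In \cite[Examples 3.4, 4.4 and 5.4]{U22}, the bound $d_K(F_n,\Psi_\gamma)\le1/n$ is obtained by evaluating the right-hand side of \eqref{main}. It is quicker to compute the distance itself.

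By \eqref{power}, the functions $F_n$ and $\Psi_\gamma$ agree outside $I$. For $x\in I$ and $s=T(x)$ we have $T(a_nx+b_n)=s/n$, and so \eqref{power} gives
\[
F_n(x)-\Psi_\gamma(x)=(s\land1)-(h(s)\land1),\qquad h(s):=n(1-e^{-s/n}).
\]
Since $h(0)=0$ and $0<h'\le1$ on $[0,\infty)$, this difference is non-negative, non-decreasing in $s$ on $(0,1]$ and non-increasing in $s$ on $[1,\infty)$. Its maximum is therefore attained at $s=1$. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we obtain
\[
d_K(F_n,\Psi_\gamma)=1-n(1-e^{-1/n})\le\frac1{2n}
\]
for all $\gamma\in\R$ and $n\ge1$. For $\gamma>0$ and $x\ge1$, the same monotonicity argument and the same error term appear in the proof of \cite[Lemma 2.2]{U25}.
\end{example}

\end{document}
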